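\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\PR}[1]{\mathbf{P}\left\{ #1 \right\}}
\newcommand{\EXP}[1]{\mathbf{E}\left\{ #1 \right\}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\e}{\mathrm{e}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}

\title{Signature coding for asynchronous OR channel\\with bounded bursts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zero-error signature coding for the frame asynchronous OR channel is studied when at most $M$ of $T$ users are active in each slot, and at most $K$ start within any $\Delta$ consecutive slots. For fixed $2\le K\le M$, fixed $\Delta\ge\Delta_0(K)=K^{2+o(1)}$ and $T\to\infty$, we prove that the minimum code length is $MK\log T$ up to a factor $2^{O(\sqrt{\log K})}$. Unexpurgated random codes with independent bits need length $\Omega(M\min\{K^2,M\}\log T/\log^2M)$, even if the probability of a 1 depends on the position.
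\end{abstract}

\section{Introduction}

In the OR channel of Cohen, Heller and Viterbi \cite{CHV} the receiver learns, in each time slot, only whether somebody has sent a 1. In \emph{signature coding} each of $T$ users has a single code word of length $n$, which is transmitted when the user becomes active. At most $M$ users are active in any slot. The receiver has to find, without error, who was active (identification) and from which slot (synchronization).

Gy\H ori \cite{Gyori} studied this problem for users who share the slot boundaries but may start in any slot. With random code words of independent bits he obtained length $O(M^2\log T)$, as for synchronous access. The order of this bound can be lowered by at most a factor $\log M$. The reason is that all $M$ users are allowed to start together, so the synchronous lower bounds apply. This argument says nothing about the interference of users who start at different times, and so it leaves open how much of the factor $M^2$ is due to them.

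We separate the two effects by a second parameter. Suppose that at most $K$ users start within any $\Delta$ consecutive slots. Here $2\le K\le M$ and $\Delta$ are fixed while $T\to\infty$, so $\Delta$ slots form a vanishing part of a code word. We write $\lesssim$ and $\gtrsim$ for inequalities that hold up to a factor tending to 1 as $T\to\infty$, and $\log$ has base 2. If $\Delta\ge\Delta_0(K)=K^{2+o(1)}$, we show that the minimum code length $n$ satisfies
\begin{equation}
\frac{MK}{24\log K}\log T\;\lesssim\; n\;\lesssim\; 2^{c\sqrt{\log K}}\,MK\log T,
\label{eq:main}
\end{equation}
where $c$ is an absolute constant. Thus one factor $M$ comes from the load, and the other only from nearly simultaneous starts. The upper bound is reached by a sliding window decoder without memory. The lower bound holds for every decoder and every fixed $\Delta$.

We also show that random codes with independent bits fall short of (\ref{eq:main}). For example, if $K=\lceil\sqrt M\,\rceil$, then the optimum in (\ref{eq:main}) is $M^{3/2+o(1)}\log T$, while such a code, without expurgation, needs length $\Omega(M^2\log T/\log^2M)$.

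\section{Synchronous access}

We identify a binary sequence with the set of positions of its 1's. A code of length $n$ is thus a list of sets $c_1,\dots,c_T\subseteq\{0,\dots,n-1\}$, and the Boolean sum is the union. Following Kautz and Singleton \cite{KS}, a code is Zero False Drop (ZFD) of order $M$ if no code word lies in the union of at most $M$ others. Let $n_{\text{syn}}(T,M)$ be the minimum length of such a code. We recall the known bounds for comparison only.

\begin{theorem}[Dyachkov and Rykov \cite{DR82,DR83}]\label{thm:syn}
There is an absolute constant $c_0>0$ such that for fixed $M\ge2$ and $T\to\infty$
\[
\frac{c_0M^2}{\log M}\log T\lesssim n_{\text{syn}}(T,M)\lesssim \e\ln2\,(M+1)^2\log T.
\]
\end{theorem}

Ruszink\'o \cite{Ruszinko} and F\"uredi \cite{Furedi} gave combinatorial proofs of the lower bound, building on the own subsets of Erd\H os, Frankl and F\"uredi \cite{EFF}. Section \ref{sec:lower} extends F\"uredi's proof.

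The upper bound has been carried over to shifted code words. Besides \cite{Gyori}, De Marco and Kowalski \cite{DK} construct in polynomial time codes that tolerate arbitrary cyclic shifts and isolate each user within $O(M^2\log T)$ slots, even for unknown $M$. Algebraic codes for shifted users were given by A, Gy\"orfi and Massey \cite{AGM}. These results make no use of a bound on simultaneous starts.

Restrictions on the active set are studied in group testing on set systems by Gonen, Langberg and Sprintson \cite{GLS} and De Bonis \cite{DB}. For a family $E$ of possible sets of size at most $d$ their general bound is $O(d\log|E|)$. They improve it when all members of $E$ are far apart, which is not the case in our problem. Here $d$ is of order $M$ and $\log|E|$ is of order $M\log T$, so their bound is again of order $M^2\log T$.

\section{Asynchronous access with bounded bursts}\label{sec:upper}

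An \emph{activation} is a pair $(u,t)$ of a user $u$ and a \emph{start} $t\in\mathbb{Z}$. It occupies the slots $t,\dots,t+n-1$. A \emph{schedule} is a finite set $S$ of activations in which no two activations of the same user occupy a common slot. Its output is
\[
Y(S)=\bigcup_{(u,t)\in S}(c_u+t).
\]
A schedule is \emph{admissible} if every slot is occupied by at most $M$ activations, and at most $K$ activations start in any $\Delta$ consecutive slots. For $K=M$ and $\Delta\le n$ the second condition follows from the first.

\begin{definition}
A code is \emph{uniquely decodable} (UD) if different admissible schedules have different outputs. It is \emph{ZFD} if $c_u+t\not\subseteq Y(S)$ for every admissible $S$ and every $(u,t)\notin S$.
\end{definition}

For given $T,M,K,\Delta$, let $n_{\text{UD}}$ and $n_{\text{ZFD}}$ be the minimum lengths of such codes. With a ZFD code the receiver finds $S$ by a sliding window: it declares $(u,t)$ exactly when $c_u+t\subseteq Y(S)$. Hence $n_{\text{UD}}\le n_{\text{ZFD}}$.

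\begin{theorem}\label{thm:upper}
Fix integers $2\le K\le M$, $1\le L\le\log(16K)$ and $\Delta\ge16^{L+2}K^2$. If $T\to\infty$, then
\[
n_{\text{ZFD}}\lesssim 2^{11}L\,16^L(16K)^{1/L}\,MK\log T.
\]
\end{theorem}

Take $L=\big\lceil\frac12\sqrt{\log(16K)}\,\big\rceil$ and put $\Delta_0(K)=16^{L+2}K^2$. The coefficient of $MK\log T$ is then at most
\[
2^{15}L\,2^{4\sqrt{\log(16K)}}=2^{(4+o(1))\sqrt{\log K}}\qquad(K\to\infty),
\]
which is the upper bound in (\ref{eq:main}).

The construction starts from three classical ideas. We bound pairwise overlaps, as in \cite{KS}. We transmit only within a fixed sparse pattern, as with the protocol sequences of Massey and Mathys \cite{MM}. Finally, lines of different slopes meet in one point however they are shifted, as in the prime sequences of Shaar and Davies \cite{SD}. These ideas give the case $L=1$, that is, length $O(MK^2\log T)$.

The gain comes from nesting $L$ levels of lines. The resulting sets have many free parameters, which separate users who start together. Yet two such sets with different slopes on every level meet in just one point, whatever the parameters are. (A minterm and a maxterm of a read-once formula meet in one variable for a similar reason, cf.\ \cite{KLNSW}.)

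Since $(16K)^{1/L}\ge2$, Bertrand's postulate gives a prime $q\ge3$ with
\begin{equation}
(16K)^{1/L}<q\le2(16K)^{1/L}.\label{eq:q}
\end{equation}
Put
\[
Z=(2q)^{2L},\quad \sigma=\frac{q^L}{16\cdot2^LM},\quad
P=\left\lceil\frac{4qL\ln T}{\sigma}\right\rceil.
\]
By (\ref{eq:q}) we have $Z\le16^{L+2}K^2\le\Delta$ and $\sigma\le K/M\le1$. The code length is $n=PZ$, and the positions are divided into $P$ \emph{cells} of $Z$ consecutive slots.

All users transmit in the same set $J\subseteq\{0,\dots,P-1\}$ of cells. Cell $j$ has a \emph{slope vector} $\lambda^j\in\F_q^L$, which is also common to all users. Let $W=|J|$, and let $\alpha(j,j')$ be the number of indices $\ell$ with $\lambda^j_\ell=\lambda^{j'}_\ell$.

\begin{lemma}\label{lem:cells}
For large $T$ one can choose $J$ and the slope vectors so that
\begin{itemize}
\item[(a)] $W\ge\frac34\sigma P$;
\item[(b)] for every $\ell$ and every $\mu\in\F_q$, at most $\frac25W$ cells $j\in J$ have $\lambda^j_\ell=\mu$;
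\item[(c)] for every integer $D\ne0$,
\[
\sum_{j\in J\cap(J+D)}q^{\alpha(j,j-D)}\le\frac{q^LW}{8M}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Put each cell into $J$ with probability $\sigma$, and choose each slope vector uniformly, all independently. As $T\to\infty$ we have $P\to\infty$, while $q,L,\sigma$ are fixed. Since $1/q<2/5$, the law of large numbers shows that (a) and (b) hold with probability tending to 1.

For $j\ne j'$ we have $\EXP{q^{\alpha(j,j')}}=(2-1/q)^L$. So the sum in (c) has mean at most $\sigma^22^LP$. Changing the choices made for one cell changes the sum by at most $2q^L$. By McDiarmid's inequality \cite{McD}, a function of $P$ independent variables with such differences exceeds its mean by more than $y$ with probability at most $\exp(-y^2/(2q^{2L}P))$. Take $y=\frac12\sigma^22^LP$, and note that the sum is empty for $|D|\ge P$. With probability tending to 1, all the sums are then at most $\frac32\sigma^22^LP$. Under (a) this is at most $2\sigma2^LW=q^LW/(8M)$.
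\end{proof}

Fix such a choice. To each user $u$ and each cell $j\in J$ we assign a \emph{triangular map} $f^{u,j}:\F_q^L\to\F_q^L$ with coordinates
\[
f^{u,j}_\ell(x)=\lambda^j_\ell x_\ell+\beta^{u,j}_\ell(x_{<\ell}),\qquad \ell=1,\dots,L.
\]
Here $x_{<\ell}=(x_1,\dots,x_{\ell-1})$, and the functions $\beta^{u,j}_\ell:\F_q^{\ell-1}\to\F_q$ will be chosen later. Identify $\F_q$ with $\{0,\dots,q-1\}$, and for $z\in\mathbb{Z}^{2L}$ let
\[
\phi(z)=\sum_{i=1}^{2L}z_i(2q)^{i-1}.
\]
If all $|z_i|\le q-1$, then $|\phi(z)|<Z/2$. The code word of user $u$ consists of the graphs of its maps:
\[
c_u=\left\{jZ+\phi\left(x,f^{u,j}(x)\right):\ j\in J,\ x\in\F_q^L\right\}.
\]
Every code word has weight $w=q^LW$.

We next express the overlap $|c_u\cap(c_v+d)|$ by equations. The numbers $-(q-1),\dots,q-1$ are different modulo $2q$. Hence an integer $d$ has at most one representation
\begin{equation}
d=DZ+\phi(g,h)\label{eq:rep}
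\end{equation}
with $D\in\mathbb{Z}$ and $g,h\in\{-(q-1),\dots,q-1\}^L$. The difference of a point of $c_u$ and a point of $c_v$ has this form, so the overlap is 0 if there is no representation. If there is one, then $D=0$ exactly when $|d|<Z/2$.

By the uniqueness of (\ref{eq:rep}), the overlap is at most the number of pairs $(j,x)$ with $j\in J\cap(J+D)$ and
\[
f^{u,j}(x)=f^{v,j-D}(x-g)+h\quad\text{in }\F_q^L.
\]
With $j'=j-D$, the $\ell^{\text{th}}$ coordinate of this equation reads
\begin{equation}
\begin{split}
(\lambda^j_\ell-\lambda^{j'}_\ell)\,x_\ell={}&\beta^{v,j'}_\ell(x_{<\ell}-g_{<\ell})-\beta^{u,j}_\ell(x_{<\ell})\\
&+h_\ell-\lambda^{j'}_\ell g_\ell .
\end{split}\label{eq:level}
\end{equation}
The right side does not depend on $x_\ell,\dots,x_L$. The next two lemmas hold for every choice of the functions $\beta$.

\begin{lemma}\label{lem:far}
If $|d|\ge Z/2$, then for all $u$ and $v$, equal or not,
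\[
|c_u\cap(c_v+d)|\le\frac{w}{8M}.
\]
\end{lemma}

\begin{proof}
We may assume (\ref{eq:rep}), with $D\ne0$. Fix $j$ and solve (\ref{eq:level}) for $x_1,\dots,x_L$ in turn. Given $x_{<\ell}$, there is one value of $x_\ell$ if $\lambda^j_\ell\ne\lambda^{j'}_\ell$, and there are at most $q$ values otherwise. So cell $j$ gives at most $q^{\alpha(j,j-D)}$ solutions, and Lemma \ref{lem:cells}(c) applies.
\end{proof}

\begin{lemma}\label{lem:self}
If $0<|d|<Z/2$, then for all $u$
\[
|c_u\cap(c_u+d)|\le\tfrac25w.
\]
\end{lemma}

\begin{proof}
We may assume (\ref{eq:rep}), with $D=0$ and $(g,h)\ne0$. Let $\ell$ be the first index with $(g_\ell,h_\ell)\ne(0,0)$. This pair is nonzero modulo $q$ as well. Since $g_{<\ell}=0$, equation (\ref{eq:level}) becomes $\lambda^j_\ell g_\ell=h_\ell$, which holds for at most one value of $\lambda^j_\ell$. By Lemma \ref{lem:cells}(b), at most $\frac25W$ cells give a solution, and each gives at most $q^L$.
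\end{proof}

\begin{lemma}\label{lem:near}
For large $T$ the functions $\beta$ can be chosen so that for all $u\ne v$ and all $|d|<Z/2$
\[
|c_u\cap(c_v+d)|\le\frac{w}{4K}.
\]
\end{lemma}

\begin{proof}
Choose all values of all the functions independently and uniformly. Fix $u\ne v$ and $d$ of the form (\ref{eq:rep}) with $D=0$, and condition on the functions of user $v$. The left side of (\ref{eq:level}) is now 0.

For a cell $j$, view the prefixes $x_{<\ell}$ as the inner nodes of the complete $q$-ary tree of depth $L$. Call a node \emph{open} if (\ref{eq:level}) holds there. This is decided by the value $\beta^{u,j}_\ell(x_{<\ell})$. So the nodes are open with probability $1/q$, independently over nodes and cells. The solutions $x$ are the leaves whose ancestors are all open.

Let $\xi_r$ be the number of such leaves in a tree of depth $r$. Then $\xi_0=1$. The variable $\xi_{r+1}$ is a sum of $q$ independent copies of $\xi_r$ with probability $1/q$, and it is 0 otherwise. With $\theta=1/(2qL)$ we claim that
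\begin{equation}
\EXP{\e^{\theta\xi_r}}\le\exp\frac1{q(2L-r)},\qquad 0\le r\le L.\label{eq:mgf}
\end{equation}
For $r=0$ this is an equality. Suppose it holds for some $r<L$, and put $k=2L-r\ge2$. Since $\e^{1/k}\le k/(k-1)$,
\begin{align*}
\EXP{\e^{\theta\xi_{r+1}}}&=1+\frac1q\left(\left(\EXP{\e^{\theta\xi_r}}\right)^q-1\right)\\
&\le1+\frac{\e^{1/k}-1}{q}\le\exp\frac1{q(k-1)}.
\end{align*}
This proves (\ref{eq:mgf}).

The overlap is at most a sum of $W$ independent copies of $\xi_L$. By Markov's inequality and (\ref{eq:mgf}),
\[
\PR{|c_u\cap(c_v+d)|\ge4W}\le\e^{\frac W{qL}-4\theta W}=\e^{-\frac W{qL}}.
\]
Lemma \ref{lem:cells}(a) gives $W\ge3qL\ln T$, so this probability is at most $T^{-3}$. There are fewer than $T^2Z$ triples $(u,v,d)$. Hence for $T\ge Z$ some choice makes all these overlaps less than $4W$. Finally, $4W\le w/(4K)$ because $q^L\ge16K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
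Take the code given by Lemma \ref{lem:near}. Let $S$ be admissible and $(u,t)\notin S$. We count the points of $c_u+t$ that are covered by $S$.

An activation that meets the window $t,\dots,t+n-1$ occupies its first or its last slot, so $S$ has at most $2M$ such activations. By Lemma \ref{lem:far}, those that start at distance at least $Z/2$ from $t$ cover at most $w/4$ points together.

The remaining ones start in $Z-1\le\Delta$ consecutive slots, so there are at most $K$ of them. By Lemma \ref{lem:near}, those of users other than $u$ cover at most $w/4$ points together. At most one belongs to $u$, since the starts of a user are at least $n\ge Z$ apart. It does not start at $t$, so by Lemma \ref{lem:self} it covers at most $2w/5$ points.

In all, at most $9w/10$ of the $w$ points are covered, and the code is ZFD. By (\ref{eq:q}) its length satisfies
\begin{align*}
PZ&\lesssim64L\,8^Lq^{L+1}M\ln T\\
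&\le2^{11}L\,16^L(16K)^{1/L}MK\log T.\qedhere
\end{align*}
\end{proof}

The proof uses the bound $K$ only around $t$. Suppose that merely the load bound $M$ is guaranteed. Then the same decoder still finds every activation. It can declare a false one at $t$ only if more than $K$ users start at distance less than $Z/2$ from $t$.

\section{Lower bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $2\le K\le M$ and $\Delta\ge1$. Put $m=\lfloor M/K\rfloor$ and $Q=\binom K2$. Every UD code satisfies
\begin{equation}
n+(m-1)\Delta\ge\frac{mQ}{\log(\e Q)}\,\log\frac{T}{4M^3}.\label{eq:lower}
\end{equation}
If $M=K$, it is enough to assume that different sets of at most $K$ users have different unions of code words.
\end{theorem}

We have $m\ge M/(2K)$, $Q\ge K^2/4$ and $\e Q\le K^3$. So for fixed $M,K,\Delta$
\[
n_{\text{UD}}\gtrsim\frac{MK}{24\log K}\log T,
\]
which is the lower bound in (\ref{eq:main}). Half of this bound remains valid if $\Delta$ grows as large as $nK/M$.

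F\"uredi's argument \cite{Furedi} counts small subsets that lie in a single code word. We use it with whole layers of shifted code words in place of single code words, and we count the unions of $m$ small subsets at once. This is why the denominator is $\log K$ and not $\log M$. We need the estimate
\begin{equation}
\sum_{i\le r}\binom Ni\le\sum_{i=0}^N\binom Ni y^{r-i}\le y^r\e^{N/y}\qquad(y\ge1).\label{eq:binom}
\end{equation}

Put $N=n+(m-1)\Delta$ and $s=\lceil N/(mQ)\rceil$. A \emph{layer through $t$} is a set of $m$ activations of different users whose starts form an arithmetic progression with difference $\Delta$ that contains $t$. Consider at most $K$ layers through multiples of $\Delta$, with no user repeated. Their union has at most $Km\le M$ activations, and at most $K$ start at each multiple of $\Delta$. So this union and all its subsets are admissible.

Call a user $u$ \emph{exposed} if there are a set $X_u\subseteq c_u$ with $|X_u|\le s$ and a set $F_u$ of at most $M$ users with the following property: every layer through 0 whose output contains $X_u$ involves a user from $F_u$.

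\begin{lemma}\label{lem:exposed}
At most $3M^3(\e Q)^{N/(mQ)}$ users are exposed.
\end{lemma}

\begin{proof}
Let $B$ be the set of exposed users. Join different $u,v\in B$ if $v\in F_u$ or $u\in F_v$. This graph has average degree at most $2M$, so by Tur\'an's theorem it has an independent set of size at least $|B|/(2M+1)$. Inside it choose disjoint sets $B_0,\dots,B_{m-1}$, each of size
\[
b=\left\lfloor\frac{|B|}{(2M+1)m}\right\rfloor.
\]
We claim that the map
\[
(u_0,\dots,u_{m-1})\mapsto\bigcup_{i=0}^{m-1}(X_{u_i}+i\Delta)
\]
is injective on $B_0\times\dots\times B_{m-1}$. Suppose that $(v_0,\dots,v_{m-1})$ has the same image and $v_i\ne u_i$. Then
\[
\{(v_k,(k-i)\Delta):\ 0\le k<m\}
\]
is a layer through 0 whose output contains $X_{u_i}$. None of its users equals $u_i$, so by independence none is in $F_{u_i}$. This contradicts the definition of $F_{u_i}$.

Each image is a subset of $\{0,\dots,N-1\}$ with at most $ms$ elements. By (\ref{eq:binom}), $b^m\le Q^{ms}\e^{N/Q}$, and therefore $b\le Q(\e Q)^{N/(mQ)}$. Now
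\[
|B|\le(2M+1)m(b+1)\le6MmQ\,(\e Q)^{N/(mQ)},
\]
and $mQ\le M^2/2$.
\end{proof}

\begin{lemma}\label{lem:hidden}
In a UD code fewer than $Km$ users are not exposed.
\end{lemma}

\begin{proof}
Otherwise arrange $Km$ such users into layers $\Lambda_1,\dots,\Lambda_K$, each with the starts $0,\Delta,\dots,(m-1)\Delta$. For $a=(u,t)\in\Lambda_j$ put
\[
S_a=(\Lambda_1\cup\dots\cup\Lambda_j)\setminus\{a\},\qquad R_a=(c_u+t)\setminus Y(S_a).
\]
For any two different activations $a,a'$ we have $a'\in S_a$ or $a\in S_{a'}$. So the sets $R_a$ are pairwise disjoint subsets of $\{0,\dots,N-1\}$. Since
\[
\sum_{j=1}^Km(K-j)s=mQs\ge N,
\]
there are $j$ and $a=(u,t)\in\Lambda_j$ with $|R_a|\le(K-j)s$.

Split $R_a$ into at most $K-j$ parts of size at most $s$. As $u$ is not exposed, we can cover the parts one after the other by layers through $t$. Each new layer can be chosen to avoid the at most $M$ users of $\Lambda_1,\dots,\Lambda_j$ and of the earlier new layers. Let $S$ consist of $S_a$ and the new layers. Then $S\cup\{a\}$ is a union of at most $K$ layers through multiples of $\Delta$, with no user repeated. So $S$ and $S\cup\{a\}$ are different admissible schedules with the same output, a contradiction.
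\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By Lemmas \ref{lem:exposed} and \ref{lem:hidden},
\[
T\le M+3M^3(\e Q)^{N/(mQ)}\le4M^3(\e Q)^{N/(mQ)},
\]
which is (\ref{eq:lower}). If $M=K$, then $m=1$, and all activations in the proof of Lemma \ref{lem:hidden} start at 0. This gives the last statement.
\end{proof}

\section{Random codes with independent bits}\label{sec:random}

The code words in \cite{Gyori} have independent bits with a common probability of a 1. We allow this probability to depend on the position, which also covers guard intervals and fixed sparse patterns.

\begin{theorem}\label{thm:random}
Fix $2\le K\le M$ and $\Delta\ge1$. For each $T$ let
\begin{equation}
n\le\frac{M\min\{K^2,M\}}{1000\log^2M}\,\log T,\label{eq:short}
\end{equation}
and let $p_0,\dots,p_{n-1}\in[0,1]$ be arbitrary. Choose all bits of all code words independently, with $\PR{x\in c_u}=p_x$. Then the probability that the code is UD tends to 0 as $T\to\infty$.
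\end{theorem}

If $n<\log T$, then two code words coincide and the code is not UD. So we assume $n\ge\log T$, which by (\ref{eq:short}) forces $M\ge10$. Throughout, $T$ is large in terms of $M$ and $\Delta$. Put
\[
\varepsilon=M^{-3},\quad H=\{x:p_x\ge\varepsilon\},\quad r=\left\lfloor\frac{\log T}{6\log M}\right\rfloor.
\]
Call a set of positions \emph{small} if it has at most $2\varepsilon n$ elements. By (\ref{eq:binom}) with $y=1/(2\varepsilon)$ and by (\ref{eq:short}), the number of small sets is at most
\begin{equation}
\left(\frac{\e}{2\varepsilon}\right)^{2\varepsilon n}\le M^{8\varepsilon n}\le T^{1/4}.\label{eq:small}
\end{equation}

Users who start together force $H$ to be large. We shall see that a large $H$ lets users who start apart cover a code word.

\begin{lemma}\label{lem:typical}
With probability tending to 1 both of the following hold.
\begin{itemize}
\item[(a)] Every $X\subseteq H$ with $|X|\le r$ lies in more than $M$ code words.
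\item[(b)] At least $T/3$ of the sets $c_u\setminus H$ are small.
\end{itemize}
\end{lemma}

\begin{proof}
A code word contains a given such $X$ with probability at least $\varepsilon^r\ge T^{-1/2}$. By the Chernoff bound, at most $\sqrt T/2$ code words do so with probability at most $\e^{-\sqrt T/8}$. There are at most $2^n=T^{O(1)}$ sets $X$, which gives (a).

Since $\EXP{|c_u\setminus H|}\le\varepsilon n$, each $c_u\setminus H$ is small with probability at least $1/2$. These events are independent, which gives (b).
\end{proof}

\begin{lemma}\label{lem:H}
If the code is UD and satisfies (b), then
\[
|H|\ge\frac{K^2}{24\log M}\log T.
\]
\end{lemma}

\begin{proof}
By (\ref{eq:small}), at least $T^{3/4}/3$ code words agree outside $H$. They are different, so at most one of them is disjoint from $H$. Discard it and restrict the others to $H$. Different sets of at most $K$ of these users have different unions on $H$. Indeed, otherwise both sets are nonempty, and they give the same output when all their users start at 0. The last statement of Theorem \ref{thm:lower} now gives
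\[
|H|\ge\frac{K^2}{12\log K}\left(\frac34\log T-O(1)\right),
\]
which is enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
Suppose that the code is UD and satisfies (a) and (b) of Lemma \ref{lem:typical}. We derive a contradiction.

Call a user $u$ \emph{common} if every small subset of $c_u$ lies in more than $M$ code words. By (\ref{eq:small}), at most $MT^{1/4}$ users are not common. Start $\lceil M/2\rceil$ common users at $0,\Delta,2\Delta,\dots$. Their output lies in at most $2n$ slots. So one of these activations has at most $4n/M$ points that are not covered by the others. After a translation it is $a=(u,0)$.

We add activations one by one. At each stage let $U$ be the set of points of $c_u$ that are not covered by the activations other than $a$. We continue while $U$ is not small and there are fewer than $M$ activations. We have
\[
\sum_{|d|<n}|U\cap(H+d)|=|U||H|.
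\]
At most $2M\Delta$ values of $d$ are at distance less than $\Delta$ from a start already in use, and each contributes at most $|U|$. By Lemma \ref{lem:H}, $|H|\ge6M\Delta$. So some other $d$ satisfies
\[
|U\cap(H+d)|\ge\frac{|U|(|H|-2M\Delta)}{2n}\ge\frac{|U||H|}{3n}.
\]
By (a) there is an unused user $v$ such that $c_v+d$ contains at least $\min\{r,|U\cap(H+d)|\}$ points of $U$. We add $(v,d)$.

Each step removes at least $r$ points from $U$, or multiplies $|U|$ by at most $1-|H|/(3n)$. Hence the number of steps is at most
\[
\frac{4n}{Mr}+\frac{3n}{|H|}\ln\frac1\varepsilon+1\le\frac{28M}{1000}+\frac{216M}{1000}+1\le\frac M4+1.
\]
Here we used (\ref{eq:short}), Lemma \ref{lem:H} and $r\ge\log T/(7\log M)$. Since $M\ge10$, the process ends with at most $\lceil M/2\rceil+M/4+1\le M-1$ activations. So it ends because $U$ is small.

As $u$ is common, $U\subseteq c_v$ for an unused user $v$. Add $(v,0)$. The schedule now has at most $M$ activations, all of different users. Their starts are at least $\Delta$ apart, except for the two at 0. Since $K\ge2$, the schedule is admissible. Removing $a$ does not change its output, so the code is not UD.
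\end{proof}

\section{Conclusions}

For fixed $2\le K\le M$, fixed $\Delta\ge\Delta_0(K)$ and $T\to\infty$, Theorems \ref{thm:upper} and \ref{thm:lower} determine the minimum signature length as $MK\log T$, up to a factor $2^{O(\sqrt{\log K})}$ that does not depend on $M$. By Theorem \ref{thm:random}, unexpurgated random codes with independent bits are longer by a factor of at least $\min\{K,M/K\}\,M^{-o(1)}$.

The constants of the construction are large, and the results do not narrow the gap of order $\log M$ in Theorem \ref{thm:syn}. We do not know whether a factor growing with $K$ is needed beyond $MK\log T$. We also do not know the exponent of $K$ for $\Delta=1$, where Theorems \ref{thm:lower} and \ref{thm:random} apply but Theorem \ref{thm:upper} does not.

\end{document}
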